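# Best-Case Sample Complexity of Blind Recognition for Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind recognition recovers the frozen/information pattern of a polar code of length $N=2^n$ from $M$ noisy codewords. On a fixed noisy symmetric channel, the successive-cancellation test of Tu, Yang, Feng, and Niu needs $M=\exp(\Omega(N))$ under its neutral prior. This paper asks how small $M$ can be for a favorable pattern, if the recognizer may abstain but must seldom be wrong on any of the $2^N$ patterns. First, for each fixed $\varepsilon>0$, we construct a set of at least $(1-\varepsilon)N$ positions such that every pattern inside it is recognized with $\ln\ln M=O(\sqrt n\ln n)$. Thus $M=\exp(N^{o(1)})$ suffices at every fixed signal-to-noise ratio (SNR). Second, every order-convex pattern whose rate exceeds the channel capacity by a constant requires $\ln\ln M=\Omega(\sqrt n)$, whatever the recognizer. This class includes our set and the polar codes defined by a Bhattacharyya threshold. Third, we bound $M$ for arbitrary patterns. The bound is $\ln\ln M=\Omega(n^{1/4})$ on a fixed channel, under an explicit rate condition stronger than exceeding capacity. It is $\Omega(\sqrt n)$ at every fixed positive rate when the SNR decays polynomially in $N$. The gains are asymptotic.

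## I. Introduction

A receiver that intercepts a polar-coded transmission [1] must learn which source positions are frozen before it can decode. Once the code length is known, the basic cost of this task is the number $M$ of intercepted codewords.

Early recognizers test parity relations using hard decisions [2]–[4] or soft information [5]. A later method embeds recognition in successive cancellation (SC) list decoding [6]. Outside the polar setting, the number of observations needed to identify a code has been studied for linear and LDPC ensembles [7], and identification among given candidate codes has been studied in [8].

The closest work is that of Tu, Yang, Feng, and Niu [9], whose bounds were refined by density evolution in [10]. Each position is tested on its synthetic channel, with the preceding source bits assumed correct. This is called the SC-consistent test. Its error is bounded in terms of the reliabilities of the synthetic channels, and the least reliable positions dominate. These bounds concern one family of statistics. They leave open how much another recognizer could gain, and on which codes.

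This paper studies that question pattern by pattern. It has three main results.

1. **A construction (Theorem 1).** An explicit set containing all but a fixed fraction $\varepsilon$ of the positions has all its subsets recognizable from $\exp\exp(O(\sqrt n\ln n))$ observations on any fixed channel of positive capacity. The recognizer need not trust that the other positions are frozen, because it also tests this. The gain comes from freezing the heaviest rows of the generator matrix, which the usual constructions select first.

2. **A converse for convex patterns (Theorem 2).** If the rate exceeds capacity by a constant, every pattern that is convex in the bitwise order needs $\exp\exp(\Omega(\sqrt n))$ observations. In this class the construction is optimal up to the factor $\ln n$ in the upper exponent.

3. **A converse for all patterns (Theorem 3).** On a fixed channel, every pattern satisfying the rate condition (9) needs $\exp\exp(\Omega(n^{1/4}))$ observations. If the SNR decays polynomially in $N$, every pattern of fixed positive rate needs $\exp\exp(\Omega(\sqrt n))$.

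Several ingredients are borrowed. Freezing heavy rows to force coded bits to zero is the mechanism of shortening [11]. Polynomials of degree about $\sqrt n$ that describe the middle Hamming weights, and their use in sparsifying Kronecker powers, appear in work of Alman and Williams [12], [13]. Interpolation on a Hamming ball underlies Smolensky's method [14]. Abbe and Sandon [15] combined many overlapping local estimates to decode Reed–Muller codes, and Pfister [16] sharpened this with Finner's inequality [17]. Here that inequality is applied to overlapping subcodes, to show that a bit stays hidden.

Section II gives the model and the tools. Section III quantifies the cost of the SC-consistent test. Section IV proves the three theorems, Section V compares the bounds, and Section VI concludes.

## II. Preliminaries

### A. System Model

Let $[n]=\{1,\dots,n\}$. Label each source position and each code coordinate by the set of places at which its $n$-digit binary index has a zero. Index $0$ thus becomes $[n]$, and heavy generator rows correspond to small sets. With $\mathbf G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, the relation $\mathbf c=\mathbf u\mathbf G_N$ and its inverse read

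$$c_x=\sum_{A\subseteq x}u_A,\qquad u_A=\sum_{x\subseteq A}c_x \pmod 2. \tag{1}$$

So $\mathbf c$ is the table of values of the multilinear polynomial with coefficients $u_A$.

A *pattern* is a family $\mathcal I$ of subsets of $[n]$, and its rate is $|\mathcal I|/N$. The bits $u_A$ with $A\in\mathcal I$ are independent and uniform, and the others are zero. The resulting code is $\mathcal C(\mathcal I)$. A pattern is *convex* if $A\subseteq B\subseteq A'$ and $A,A'\in\mathcal I$ imply $B\in\mathcal I$. Intersections of convex patterns are convex.

The receiver sees $M$ independent codewords through a known binary-input memoryless symmetric (BMS) channel $W$ of capacity $I(W)$. Information is measured in bits. For a channel log-likelihood ratio $\lambda$, put

$$\tau=\tanh(\lambda/2),\qquad \theta=\mathbb E[\tau^2].$$

We assume $0<\theta<1$. By symmetry, $\mathbb E[\tau\mid c]=(-1)^c\theta$. For BPSK over Gaussian noise, $\theta$ is asymptotically proportional to the SNR as the SNR tends to zero.

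Let $W_A$ be the synthetic channel at position $A$. For each fixed $\beta\in(0,1/2)$, the Bhattacharyya parameter satisfies $Z(W_A)\le2^{-N^\beta}$ at a fraction $I(W)+o(1)$ of the positions. Likewise, $I(W_A)\le2^{-N^\beta}$ at a fraction $1-I(W)+o(1)$ of them [18], [19]. Changing an index digit from zero to one upgrades the synthetic channel [20]. Hence each pattern $\{A:Z(W_A)\le z\}$ is closed under taking subsets, and is convex.

### B. Sample Complexity of a Pattern

A recognizer outputs a pattern or abstains. It is *sound* if, whichever of the $2^N$ patterns is sent, it outputs a wrong pattern with probability at most $1/3$. Let $M^*(\mathcal I)$ be the least $M$ for which some sound recognizer outputs $\mathcal I$ with probability at least $2/3$ when $\mathcal I$ is sent. Soundness rules out guessing a fixed answer.

For $A\in\mathcal I$ and one received vector $\mathbf Y$, define the leakage $J_A=I(u_A;\mathbf Y)$.

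**Lemma 1.** For every $A\in\mathcal I$, $M^*(\mathcal I)\ge 1/(4J_A)$.

*Proof.* Let $P^b$ be the law of $\mathbf Y$ given $u_A=b$. The pattern $\mathcal I\setminus\{A\}$ produces $P^0$, and $\mathcal I$ produces $Q=(P^0+P^1)/2$. Channel symmetry exchanges $P^0$ and $P^1$, so $D(P^0\|Q)=J_A\ln2$ in nats. The probabilities of the output $\mathcal I$ under the two patterns differ by at least $1/3$. Pinsker's inequality gives $1/9\le MJ_A(\ln2)/2$, which implies the claim. ∎

All lower bounds on $M^*$ below use this lemma. They therefore hold even for a receiver told that the pattern is a subset of $\mathcal I$.

### C. Auxiliary Inequalities

For a uniform bit $u$ and an observation $Y$, let $\vartheta=\mathbb E\big[(\mathbb E[(-1)^u\mid Y])^2\big]$. The binary entropy bounds $1-s^2\le h_2(\frac{1-s}2)\le\sqrt{1-s^2}$ give

$$I(u;Y)\le\vartheta,\qquad H(u\mid Y)\le\sqrt{1-\vartheta}. \tag{2}$$

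For a sum of independent bits with independent observations, the values of $\vartheta$ multiply.

Let $\mathcal S$ contain each coordinate independently with probability $\theta$. A codeword of $\mathcal C(\mathcal I)$ *masks* $A$ if it has $u_A=1$ and vanishes on $\mathcal S$.

**Lemma 2.** Let $A\in\mathcal I$.

(a) Restricting the input to a linear subcode on which $u_A$ is not identically zero cannot decrease $J_A$.

(b) $J_A\le\Pr\{\text{no codeword masks }A\}$, with equality if $W$ is an erasure channel.

*Proof.* For (a), choose a complement of the subcode inside $\{u_A=0\}$. Reveal the component of the transmitted word in this complement, and remove it using channel symmetry.

Part (b) is the erasure comparison of [21]. A binary symmetric channel with crossover probability $(1-|\tau|)/2$ satisfies $I(u;Y)\le\tau^2I(u;X)$ for every Markov chain $u\to X\to Y$ [22]. The channel $W$ is a mixture of such channels with known state, so it satisfies $I(u;Y)\le\theta I(u;X)$. The right side is the information delivered by an erasure channel with erasure probability $1-\theta$.

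Apply this conditionally on all other outputs to replace the channels one at a time. When only the coordinates in $\mathcal S$ are observed, $u_A$ is uniform if some codeword masks $A$, and is determined otherwise. ∎

**Lemma 3.** Let $X$ be a random subset of $[n]$ with permutation-invariant law, and let $m\le n/2$. Suppose $|X|=\zeta+\xi$, where $\zeta\sim\mathrm{Bin}(n-m,\frac12)$ is independent of $\xi$. Let $\xi'\sim\mathrm{Bin}(m,\frac12)$ be independent of both. Then, for every pattern $\mathcal I$,

$$\big|\Pr\{X\in\mathcal I\}-|\mathcal I|/N\big|\le\sqrt{2/n}\;\mathbb E|\xi-\xi'|.$$

*Proof.* Both $X$ and a uniformly random set are uniform given their size. It therefore suffices to compare $\zeta+\xi$ with $\zeta+\xi'$. By unimodality, a unit shift changes the law of $\zeta$ in total variation by $\max_i\Pr\{\zeta=i\}\le(n-m)^{-1/2}\le\sqrt{2/n}$. ∎

We also use Finner's inequality [17], in the form given in [16, Cor. 2.5]. Suppose each event $\mathcal E_\alpha$ of a finite family depends only on $\mathcal S\cap\mathcal P_\alpha$, for a fixed set $\mathcal P_\alpha$ of coordinates. Suppose the weights $w_\alpha>0$ satisfy $\sum_{\alpha:x\in\mathcal P_\alpha}w_\alpha\le1$ for every $x$. Then

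$$\Pr\Big\{\bigcap_\alpha\mathcal E_\alpha\Big\}\le\prod_\alpha\Pr\{\mathcal E_\alpha\}^{w_\alpha}. \tag{3}$$

## III. Cost of the SC-Consistent Test

At position $A$, the test of [9] distinguishes $W_A(\cdot|0)$ from $\frac12W_A(\cdot|0)+\frac12W_A(\cdot|1)$ under equal priors. The next proposition makes its cost explicit. It also shows that a change of recognizer alone cannot reach $\exp(N^{o(1)})$ on every code.

**Proposition 1.** Fix $W$ and $\beta\in(0,1/2)$.

(a) The SC-consistent test has error at most $1/3$ at position $A$ only if $M\ge1/(4I(W_A))$. This bound is at least $\theta^{-N}/4$ at index $0$, and at least $2^{N^\beta}/4$ at a fraction $1-I(W)-o(1)$ of the positions.

(b) The pattern containing all positions has $M^*\ge\theta^{-N}/4$.

(c) Fix $R\in(I(W),1]$, and let $\mathcal I$ consist of the $\lceil RN\rceil$ positions with largest $I(W_A)$. Then $M^*(\mathcal I)\ge2^{N^\beta}/(4N)$ for large $N$.

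*Proof.* Error at most $1/3$ requires total variation at least $1/3$, so the argument of Lemma 1 applies to $W_A$. By (1), $u_{[n]}$ is the sum of all $N$ coded bits. Thus (2) gives $I(W_{[n]})\le\theta^N$. Together with polarization, this proves (a). For the full pattern, $J_{[n]}=I(W_{[n]})$, which proves (b).

For (c), let $A$ be the least reliable member of $\mathcal I$, and let $\mathcal B=\mathcal I^c\cup\{A\}$. For large $N$, every $B\in\mathcal B$ has $I(W_B)\le2^{-N^\beta}$. Make all $N$ source bits uniform. Symmetry and the chain rule give

$$J_A=I(u_A;\mathbf Y\mid\mathbf u_{\mathcal I^c})\le I(\mathbf u_{\mathcal B};\mathbf Y)\le\sum_{B\in\mathcal B}I(W_B)\le N2^{-N^\beta}.$$

Lemma 1 now applies. ∎

By (b), an improvement must depend on the pattern. This is why a recognizer is allowed to abstain.

## IV. Performance Analysis of Optimal Recognition

### A. Upper Bound from Short Parity Checks

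For $0\le j\le n$, put $d_j(A)=|A\cap[j]|-\lfloor j/2\rfloor$. For a power of two $L\ge2$, define the *tube*

$$\mathcal T_L=\{A:\ |d_j(A)|<L/2\ \text{ for all }j\}.$$

**Theorem 1.** Let $n\ge2$. The tube is convex, and

$$|\mathcal T_L|\ge\big(1-2e^{-(L-1)^2/(2n)}\big)N. \tag{4}$$

Let $0<\delta<1$, and suppose

$$M\ge11\,\theta^{-n^L}\ln\frac{N+n}{\delta}. \tag{5}$$

Then there is a recognizer that, for every pattern $\mathcal I$ and with probability at least $1-\delta$, outputs $\mathcal I$ if $\mathcal I\subseteq\mathcal T_L$ and abstains otherwise.

*Proof.* Each $d_j$ is monotone under inclusion, which gives convexity. Leaving the tube requires $\big||A\cap[j]|-j/2\big|\ge(L-1)/2$ for some $j$. Hoeffding's maximal inequality gives (4).

A *check* is a set $h$ of coordinates. It *holds* if $\sum_{x\in h}c_x=0$ throughout $\mathcal C(\mathcal I)$. We construct at most $N+n$ checks, each of size at most $\sum_{r<L}\binom nr\le n^L$.

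*Checks for the positions outside the tube.* The sequence $d_j(A)$ starts at zero and changes by at most one per step. Hence $A\notin\mathcal T_L$ exactly when some $j\in[n]$ has

$$p_j(A):=\mathbf 1\{d_j(A)\equiv L/2\ (\mathrm{mod}\ L)\}=1.$$

The function $p_j$ is an $L$-periodic function of $z=|[j]\setminus A|$. By Lucas' theorem, the functions $\binom zr\bmod2$ with $r<L$ are $L$-periodic. Their values on $0\le z<L$ form a unitriangular matrix, so they span all such functions. Write $p_j(A)=\sum_{r<L}\alpha_{j,r}\binom zr\bmod 2$, and set

$$h_j=\{[n]\setminus Z:\ Z\subseteq[j],\ |Z|<L,\ \alpha_{j,|Z|}=1\}.$$

For each $r$, exactly $\binom zr$ of the $r$-subsets $Z$ of $[j]$ satisfy $A\subseteq[n]\setminus Z$. Thus (1) gives

$$\sum_{x\in h_j}c_x=\sum_Ap_j(A)\,u_A .$$

Consequently, $h_1,\dots,h_n$ all hold if and only if $\mathcal I\subseteq\mathcal T_L$.

*Checks for the positions inside the tube.* For $A\in\mathcal T_L$, set

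$$h_A=\{x\subseteq A:\ |A\setminus x|<L\}.$$

Suppose $\mathcal I\subseteq\mathcal T_L$. If $x\subseteq A$ and $c_x\ne0$, then $x$ contains some $B\in\mathcal T_L$. It follows that $|A\setminus x|\le d_n(A)-d_n(B)<L$. By (1), $u_A=\sum_{x\in h_A}c_x$. So $h_A$ holds if and only if $A$ is frozen.

*Testing a check.* The statistic $\prod_{x\in h}\tau_x$ lies in $[-1,1]$ and has second moment $\theta^{|h|}$. Its mean is $\theta^{|h|}$ if $h$ holds, and zero otherwise. Compare its average over the $M$ observations with $\theta^{|h|}/2$. By Bernstein's inequality, this decision is wrong with probability at most $\exp(-3M\theta^{|h|}/32)$. Under (5), all decisions are correct with probability at least $1-\delta$.

The recognizer abstains if some $h_j$ is rejected. Otherwise it outputs the set of $A\in\mathcal T_L$ whose check $h_A$ is rejected. ∎

Fix $\varepsilon\in(0,1)$, and let $L$ be the least power of two that is at least $1+\sqrt{2n\ln(2/\varepsilon)}$. Then $|\mathcal T_L|\ge(1-\varepsilon)N$, and

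$$\ln\ln M^*(\mathcal I)=O(\sqrt n\ln n)\qquad\text{for all }\mathcal I\subseteq\mathcal T_L. \tag{6}$$

This holds for fixed $\theta$, and also for $\theta\ge N^{-O(1)}$.

The inversion formula in (1) typically has $N^{1/2+o(1)}$ terms. Freezing the small sets makes all but $n^L$ of them vanish. In contrast, if $\varepsilon<1-I(W)$, Proposition 1(a) shows that the SC-consistent test needs $\exp(N^{1/2-o(1)})$ observations at a constant fraction of the positions inside the tube.

### B. Lower Bounds for Convex Patterns

**Theorem 2.** Let $\varepsilon>0$, and let $\mathcal I$ be convex with rate at least $I(W)+\varepsilon$. Put $t=\lfloor\varepsilon\sqrt n/4\rfloor$. Then

$$M^*(\mathcal I)\ge\tfrac14\exp\big(\varepsilon^2\,2^{t}/4\big). \tag{7}$$

*Proof.* Choose a uniform $t$-subset $T$ of $[n]$ and a uniform subset $B$ of $[n]\setminus T$. Let $\mathcal D_1$ be the family of all subsets of members of $\mathcal I$, and let $\mathcal D_2=\mathcal D_1\setminus\mathcal I$.

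If $B\cup T\in\mathcal D_1$ and $B\notin\mathcal D_2$, then $B\in\mathcal I$. Convexity then gives $B\cup Z\in\mathcal I$ for every $Z\subseteq T$. Apply Lemma 3 with $m=t$ to both $B\cup T$ and $B$. This yields

$$\Pr\{B\cup Z\in\mathcal I\text{ for all }Z\subseteq T\}\ \ge\ \frac{|\mathcal D_1|-|\mathcal D_2|}{N}-\frac{2t}{\sqrt n}\ =\ \frac{|\mathcal I|}{N}-\frac{2t}{\sqrt n}. \tag{8}$$

Fix $T$ such that the sets $B$ satisfying this event form a pattern $\mathcal I'$ of rate at least $I(W)+\varepsilon/2$, at length $N'=N/2^t$.

For the code $\mathcal C(\mathcal I')$, the conditional entropy of the message is at least $|\mathcal I'|-N'I(W)\ge\varepsilon N'/2$. Some $B\in\mathcal I'$ therefore has $H(u_B\mid\mathbf Y')\ge\varepsilon/2$, where $\mathbf Y'$ is the output for this shorter code. By (2), that bit has $\vartheta\le1-\varepsilon^2/4$.

Now place an independent word of $\mathcal C(\mathcal I')$ on each of the $2^t$ subcubes $\{x:x\cap T=Z\}$. All monomials of the resulting word have the form $B'\cup Z'$, with $B'\in\mathcal I'$ and $Z'\subseteq T$. These words therefore form a subcode of $\mathcal C(\mathcal I)$.

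On this subcode, (1) shows that $u_{B\cup T}$ is the sum of the $2^t$ independent copies of $u_B$. Lemma 2(a) and (2) give

$$J_{B\cup T}\le(1-\varepsilon^2/4)^{2^t}.$$

Lemma 1 gives (7). ∎

At very low SNR, the factor $\ln n$ in (6) is also necessary for convex patterns. Say that a check $h$ *computes* $u_A$ if $\sum_{x\in h}c_x=u_A$ throughout $\mathcal C(\mathcal I)$.

**Proposition 2.** Fix $R>0$. Every convex pattern of rate at least $R$ has a position $A\in\mathcal I$ such that all checks computing $u_A$ have size $\exp(\Omega(\sqrt n\ln n))$. If $\theta\le1/(2N)$, then $\ln\ln M^*(\mathcal I)=\Omega(\sqrt n\ln n)$.

*Proof.* Use (8) with $t=\lfloor R\sqrt n/4\rfloor$, and put $A=B\cup T$. Given $A$, the set $T$ is a uniform $t$-subset of $A$. Also, $|A|\ge n/4$ with probability $1-o(1)$. So for large $n$, some $A$ with $|A|\ge n/4$ satisfies the event in (8) for at least a fraction $R/4$ of its $t$-subsets $T$.

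For each such $T$, the indicator of $\{x:x\cap A=A\setminus T\}$ is a codeword with $u_A=1$. These codewords have disjoint supports, and a check computing $u_A$ must meet each support. The least size $w$ of such a check therefore satisfies

$$w\ge\frac R4\binom{|A|}{t}=\exp\big(\Omega(\sqrt n\ln n)\big).$$

If no codeword masks $A$, then $\mathcal S$ contains a check computing $u_A$, so $|\mathcal S|\ge w$. For $\theta\le1/(2N)$, Lemma 2(b) gives $J_A\le(N\theta)^w\le2^{-w}$. Apply Lemma 1. ∎

### C. Lower Bounds for Arbitrary Patterns

An arbitrary pattern need not contain the large intervals used in (8). The next proof replaces the disjoint subcubes by overlapping regions, and finds masking words in them by counting dimensions.

**Theorem 3.** Fix $R>0$, and let $\mathcal I$ be any pattern of rate at least $R$.

(a) Suppose $W$ is fixed and, for some integer $q\ge1$,

$$(q+1)R>1+(2^q-1)\theta. \tag{9}$$

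Then some $A\in\mathcal I$ has $\ln\ln(1/J_A)=\Omega(n^{1/4})$.

(b) Suppose $\theta\le N^{-a}$ for a fixed $a>0$. Then some $A\in\mathcal I$ has $\ln\ln(1/J_A)=\Omega(\sqrt n)$.

The same bounds hold for $\ln\ln M^*(\mathcal I)$. The implied constants do not depend on $\mathcal I$.

For every channel, (9) holds when $R>(1+\theta)/2$. For every $R>0$, it holds at all sufficiently small fixed $\theta$. For example, $R=1/2$ is covered when $\theta<1/6$.

*Proof.* Let $\kappa>0$ be a small constant, and let $n$ be large.

- In case (a), let $k$ be the largest odd integer at most $\kappa\sqrt n$, and let $\ell=0$.
- In case (b), fix $q$ with $(q+1)R>1$. Let $k$ be the largest odd integer at most $\kappa n$, and let $\ell=k$.

For small $\kappa$, the number $m=(q+1)k+\ell$ is at most $n/2$.

*Step 1: A random chain of cells.* Independently of $\mathcal S$, choose uniformly a tuple $\mathbf T=(T_*,T_0,T_1,\dots,T_q)$ of disjoint subsets of $[n]$. Here $|T_*|=\ell$, and the other sets have size $k$. For $1\le b\le q$, call a set $X$ *high in block $b$* if $|X\cap T_b|>k/2$, and *low* otherwise.

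For $0\le j\le q$, let $\mathcal Q_j$ consist of the sets that contain $T_0$, avoid $T_*$, are high in blocks $1,\dots,j$, and are low in blocks $j+1,\dots,q$. These cells are disjoint, and each has $v=2^{n-k-\ell-q}$ members.

Apply Lemma 3 to a uniform member of the random cell $\mathcal Q_j$. Each high or low block count deviates from $k/2$ by at most $\sqrt k/2$ in expectation. Hence

$$\mathbb E|\xi-m/2|\le\frac{k-\ell}{2}+\frac{q\sqrt k}{2},\qquad \mathbb E|\xi'-m/2|\le\frac{\sqrt m}{2}.$$

It follows that

$$\mathbb E|\mathcal I\cap\mathcal Q_j|\ge(R-\eta)v,\qquad \eta=\sqrt{2/n}\,\Big(\frac{k-\ell}{2}+(q+1)\sqrt k\Big). \tag{10}$$

In both cases, $\eta$ can be made arbitrarily small by the choice of $\kappa$.

*Step 2: Counting dimensions.* Let $\mathcal K_j$ be the space of codewords that vanish on $\mathcal Q_q\cup\mathcal S$ and whose coefficients are supported on $\mathcal I\cap(\mathcal Q_0\cup\dots\cup\mathcal Q_j)$.

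Any word with such coefficients is zero unless $x\supseteq T_0$, and its value does not depend on $x\cap T_*$. The $v$ equations on $\mathcal Q_q$ thus force it to vanish at every coordinate that is high in all $q$ blocks. There remain $2^\ell(2^q-1)v$ coordinates at which it could be nonzero. Each imposes one further equation with probability $\theta$. By (10),

$$\mathbb E\dim\mathcal K_q\ge v\big[(q+1)(R-\eta)-1-2^\ell(2^q-1)\theta\big]\ge2\gamma v \tag{11}$$

for a constant $\gamma>0$, once $\kappa$ is small enough. Case (a) uses (9). Case (b) uses $2^\ell\theta\to0$, which holds for $\kappa<a$.

*Step 3: Locating the supports.* We claim that each word of $\mathcal K_j$ is supported in

$$\mathcal P_j(\mathbf T)=\{x\supseteq T_0:\ x\text{ is low in some block }b\le j\}.$$

First note that a polynomial of degree less than $k/2$ in $k$ variables is zero if it vanishes at all high points. Indeed, complementing the variables preserves the degree and gives a polynomial that vanishes at all low points. By (1), all its coefficients vanish.

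Now fix the variables outside $T_{j+1}\cup\dots\cup T_q$ so that $x\supseteq T_0$ and blocks $1,\dots,j$ are high. A word of $\mathcal K_j$ becomes a polynomial of degree less than $k/2$ in each remaining block. It vanishes when all those blocks are high. Applying the preceding fact one block at a time shows that it is zero. This proves the claim. In particular, $\mathcal K_0=\{0\}$.

For $j\ge1$, the map $\mathbf c\mapsto(u_A)_{A\in\mathcal I\cap\mathcal Q_j}$ on $\mathcal K_j$ has kernel $\mathcal K_{j-1}$. Therefore at least $\dim\mathcal K_j-\dim\mathcal K_{j-1}$ positions $A\in\mathcal I\cap\mathcal Q_j$ satisfy the event

$$\mathcal H(j,A,\mathbf T):\quad\text{some codeword supported in }\mathcal P_j(\mathbf T)\text{ masks }A.$$

By (11), the expected number of such pairs $(j,A)$ is at least $2\gamma v$.

*Step 4: Fixing one position.* Put

$$r=\Big\lfloor\frac{\gamma\sqrt k}{q(q+1)}\Big\rfloor.$$

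Call $A\in\mathcal Q_j$ *deep* if $|A\cap T_b|>k/2+r$ for all $b\le j$. A high block count takes any given value with probability at most $2/\sqrt k$. So $\mathcal Q_j$ has at most $2jrv/\sqrt k$ members that are not deep, and the total over $j$ is at most $\gamma v$.

There are at most $qv$ pairs $(j,A)$ with $j\ge1$ and $A$ deep in $\mathcal Q_j$. In expectation, at least $\gamma v$ of them have $A\in\mathcal I$ and satisfy $\mathcal H$. By averaging, there are fixed $j\ge1$ and $A\in\mathcal I$ such that

$$\sum_{\mathbf T}\nu(\mathbf T)\Pr\nolimits_{\mathcal S}\{\mathcal H(j,A,\mathbf T)\}\ge\gamma/q, \tag{12}$$

where $\nu$ is the law of $\mathbf T$ conditioned on $A$ being a deep member of $\mathcal Q_j$.

*Step 5: Bounding the overlap.* The law $\nu$ is invariant under permutations of the elements of $A$. Thus $T_0$ is a uniform $k$-subset of $A$. Each $T_b\cap A$, given its size, is also a uniform subset of $A$.

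Fix a coordinate $x$, and put $\rho=|A\setminus x|/|A|$. If $\rho\ge r/(6k)$, then

$$\nu\{T_0\subseteq x\}\le(1-\rho)^k\le e^{-r/6}.$$

Suppose instead that $\rho<r/(6k)$. Since $A$ is deep, $x$ can be low in a block $b\le j$ only if $T_b$ contains at least $r$ elements of $A\setminus x$. For each $b$, this has probability at most

$$\binom kr\rho^r\le(ek\rho/r)^r\le2^{-r}.$$

In either case,

$$\nu\{x\in\mathcal P_j(\mathbf T)\}\le\omega:=q\,e^{-r/6}.$$

*Step 6: Combining the regions.* The event $\mathcal H(j,A,\mathbf T)$ depends only on $\mathcal S\cap\mathcal P_j(\mathbf T)$. Apply (3) to the complements of these events, with weights $\nu(\mathbf T)/\omega$. Lemma 2(b) and (12) give

$$J_A\le\prod_{\mathbf T:\,\nu(\mathbf T)>0}\big(1-\Pr\nolimits_{\mathcal S}\{\mathcal H(j,A,\mathbf T)\}\big)^{\nu(\mathbf T)/\omega}\le\exp\big(-\gamma q^{-2}e^{r/6}\big).$$

Finally, $r=\Theta(n^{1/4})$ in case (a), and $r=\Theta(\sqrt n)$ in case (b). Lemma 1 transfers both bounds to $M^*(\mathcal I)$. ∎

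**Corollary 1.** Fix $R>0$. Every pattern of rate at least $R$ has a position $A\in\mathcal I$ such that all checks computing $u_A$ have size $\exp(\Omega(\sqrt n))$.

*Proof.* Apply Theorem 3(b) to the erasure channel with $\theta=1/N$. A check $h$ computing $u_A$ is received intact with probability $N^{-|h|}$, so $J_A\ge N^{-|h|}$. ∎

Thus, up to the factor $\ln n$ in the exponent, no pattern of constant rate can have all its checks shorter than those of Theorem 1.

## V. Comparison of the Bounds

Fix $0<R<1$. Table I lists lower bounds on $\ln\ln M^*$ for patterns of rate at least $R$. In every row, a tube of rate at least $R$ achieves $O(\sqrt n\ln n)$. By comparison, the SC-consistent test needs $\ln\ln M\ge n\ln2-O(1)$ on a fixed channel.

**Table I. Lower bounds valid for every sound recognizer.**

| Patterns | Channel | Lower bound on $\ln\ln M^*$ |
|---|---|---|
| Convex | Fixed, with $I(W)<R$ | $\Omega(\sqrt n)$ |
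| Convex | $\theta=1/(2N)$ | $\Omega(\sqrt n\ln n)$ |
| Arbitrary | Fixed, satisfying (9) | $\Omega(n^{1/4})$ |
| Arbitrary | $\theta=N^{-a}$, with $a>0$ fixed | $\Omega(\sqrt n)$ |

The construction costs no asymptotic rate on the legitimate link.

**Corollary 2.** Fix a BMS design channel $V$, an interception channel $W$ with $I(W)<I(V)$, and $\beta\in(0,1/2)$. Let $L$ be the power of two in $[\sqrt n\ln n,\,2\sqrt n\ln n)$, and put

$$\mathcal I=\{A:Z(V_A)\le2^{-N^\beta}\}\cap\mathcal T_L.$$

The rate of $\mathcal I$ tends to $I(V)$, and its SC block error probability on $V$ is at most $N2^{-N^\beta}$. For interception through $W$,

$$\ln\ln M^*(\mathcal I)=n^{1/2+o(1)}.$$

*Proof.* By (4), the tube omits $o(N)$ positions. The SC error probability is at most $\sum_{A\in\mathcal I}Z(V_A)$ [1]. Theorem 1 gives $\ln\ln M^*=O(\sqrt n\ln^2n)$. The pattern is convex, so Theorem 2 gives $\ln\ln M^*=\Omega(\sqrt n)$. ∎

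The same trimming applies to the code of Proposition 1(c). Freezing $o(N)$ further positions lowers its sample complexity from at least $\exp(N^{1/2-o(1)})$ to $\exp(N^{o(1)})$.

These comparisons are asymptotic. The bound $n^L$ falls below $\sqrt N$ only for very long codes, and no gain is claimed at the lengths simulated in [9].

## VI. Conclusion

The cost of blind recognition is not determined by the least reliable synthetic channels. Freezing a vanishing fraction of the positions, including the heaviest rows, makes every remaining pattern recognizable from $\exp(N^{o(1)})$ observations at any fixed SNR. Among convex patterns whose rate is fixed between capacity and one, the best possible value of $\ln\ln M$ is $n^{1/2+o(1)}$. Under condition (9), no pattern at all can be recognized from quasi-polynomially many observations.

Three gaps remain on a fixed channel. For convex patterns, the bounds differ by a factor $\ln n$ in $\ln\ln M$. For arbitrary patterns, the lower bound is $n^{1/4}$, while the construction gives $\sqrt n\ln n$. It is also open whether (9) can be weakened to $R>I(W)$.
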